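\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sparsity in Max-Plus Algebra: A Short Proof of the Greedy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
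We revisit sparse solutions of the max-plus linear equation. Tsiamis and Maragos proved that a greedy algorithm meets a prescribed $\ell_1$ error, under lateness constraints, with a support that exceeds the optimum by at most a logarithmic factor. Their proof establishes supermodularity of the error and then invokes Wolsey's theorem on submodular covering. We show that both steps can be dropped: a comparison within each row of the matrix suffices. The proof is self-contained, allows infinite matrix elements and gives a slightly stronger bound. We also give proofs, a few lines each, of their set cover, supermodularity and sparse recovery theorems. Finally, an example shows that the rate of decay in the proof is exact.
\end{abstract}

\section{Introduction}
In max-plus algebra, the maximum plays the role of the sum and ordinary addition that of the product. It is a standard language for scheduling and for synchronization in discrete event systems \citep{CG79,BCOQ92}. Many questions in these areas lead to the equation $\bA\boxplus\bx=\bb$, which may have no solution or infinitely many.

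For ordinary linear equations, one often looks for an exact or approximate solution with few nonzero components. Finding the sparsest one is hard, but greedy selection has provable guarantees \citep{Nat95}. \citet{TM19} developed the max-plus counterpart, in which a sparse vector has few finite components. They identified the exact problem with minimum set cover. For the $\ell_1$-approximate problem, they bounded the suboptimality ratio of a greedy algorithm (Theorems~4 and~5 of their arXiv version, whose numbering we use). We take this bound as their main theorem, although we reprove their other theorems too.

Their proof has five stages: a reformulation in terms of supports; a case analysis for supermodularity; a cited result on truncating supermodular functions; the covering theorem of \citet{Wol82}; and a comparison of feasible regions, needed for infinite elements. Here, one observation replaces the three middle stages. Suppose that an optimal solution uses $s$ columns, and try adding each of them separately to the current selection. In every row, one trial is at least as good as the optimal solution, and no trial makes things worse. Hence the best trial removes at least a fraction $1/s$ of the excess error.

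Specifically, we obtain the following.
\begin{enumerate}[i)]
\item One short lemma describes the feasible supports (Lemma~\ref{lem:supports}). The equivalence with set cover is its zero-error case (Theorem~\ref{thm:exact}).
\item The greedy bound follows from this lemma and the observation above, with no external result (Theorem~\ref{thm:finite}). The additive term $1$ in the ratio improves to $1/s$.
\item Infinite elements are handled by one entrywise inequality (Theorem~\ref{thm:infinite}).
\item The sparse recovery theorem follows directly from the equation, without set covers or the principal solution (Theorem~\ref{thm:recovery}).
\end{enumerate}

Sections~\ref{sec:notation} and~\ref{sec:problem} set up the notation and the problems. Section~\ref{sec:exact} treats exact solutions, and Section~\ref{sec:approx} contains the main proof. Section~\ref{sec:recovery} deals with recovery, Section~\ref{sec:performance} with sharpness, and Section~\ref{sec:conclusion} concludes. The greedy bound is proved entirely in the main text; the other proofs are collected in Appendix~B.

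\subsection{Related Work}
The principal solution and the link between max-plus equations and set covers are classical \citep{CG79,But03}. The idea of fixing the finite components at their principal values, which underlies Lemma~\ref{lem:supports}, is used by \citet{TM19}. The error function, the algorithm and the big-$M$ matrix below are also theirs. Connections with $k$-median and facility location problems appear in \citet{GMQ11} and \citet{Li24}.

The other proof of the greedy bound known to us is that of \citet{TTM20}, who extend it to $\ell_p$ errors. They establish supermodularity through the submodularity ratio, then truncate and apply Wolsey's theorem. Their computation contains a close relative of inequality~\eqref{eq:key} below, but uses it only as a step towards supermodularity.

Averaging over an optimal solution is a classical idea, and we claim no novelty for it or for the resulting factor $1-1/s$. It underlies the usual analysis of greedy set cover and the work of \citet{NWF78}. For $k$-median costs, \citet{BLS15} derive this factor from supermodularity, and \citet[Lemma~2.1]{HT16} derive it by partitioning the points into optimal clusters. Closest to our argument are \citet[Section~6]{You00} and \citet[Lemma~2.2]{You25}, where a center is drawn at random from a fractional solution. Inequality~\eqref{eq:key} is the integral case of that experiment, written as a sum. Our contribution is the simplified route to the max-plus theorems: this elementary step, iterated until one step before termination, gives them at full strength.

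\section{Notation and Background}\label{sec:notation}
Let $\Rmax=\R\cup\{-\infty\}$, and write $\vee$ and $\wedge$ for maximum and minimum. Rows are indexed by $I=\{1,\dots,m\}$ and columns by $J=\{1,\dots,n\}$. Vector inequalities are componentwise, logarithms are natural, and $a-(-\infty)=+\infty$ for $a\in\R$. For $\bA\in\Rmax^{m\times n}$ and $\bx\in\Rmax^n$, the max-plus product is given by
\[
[\bA\boxplus\bx]_i=\bigvee_{j\in J}(A_{ij}+x_j).
\]
For $\bb\in\R^m$, the \emph{principal solution} $\bar\bx$ has components
\[
\bar x_j=\bigwedge_{i\in I}(b_i-A_{ij}).
\]
We write $\bar\bx|_T$ for the vector that equals $\bar\bx$ on $T\subseteq J$ and $-\infty$ elsewhere. The \emph{support} of $\bx$ is $\supp(\bx)=\{j:x_j\neq-\infty\}$.

\section{Problem Statement}\label{sec:problem}
Given $\epsilon\ge0$, the sparsest approximate solution problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
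&\underset{\bx\in\Rmax^n}{\text{minimize}}&&|\supp(\bx)|\\
&\text{subject to}&&\|\bb-\bA\boxplus\bx\|_1\le\epsilon,\qquad \bA\boxplus\bx\le\bb.
\end{aligned}
\end{equation}
The last inequality is the \emph{lateness constraint}. For $\epsilon=0$, the problem asks for a sparsest exact solution of $\bA\boxplus\bx=\bb$. We keep the standing assumption of \citet{TM19}.

\begin{assumption}\label{ass}
The vector $\bb$ is finite, and no row or column of $\bA$ is identically $-\infty$.
\end{assumption}

In particular $\bar\bx$ is finite, so the following quantities are well defined.

\begin{definition}
The \textbf{normalized matrix} $\bD$ has elements $D_{ij}=b_i-A_{ij}-\bar x_j$. The \textbf{error vector} $\be(T)$ and the \textbf{error} $E(T)$ of a set $T\subseteq J$ are given by
\[
e_i(T)=\bigwedge_{j\in T}D_{ij}\quad(T\neq\emptyset),\qquad
e_i(\emptyset)=\bigvee_{j\in J}D_{ij},\qquad
E(T)=\sum_{i\in I}e_i(T).
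\]
\end{definition}

Every column of $\bD$ has minimum $0$, and $D_{ij}=+\infty$ exactly when $A_{ij}=-\infty$. For every $T$, including the empty set,
\begin{equation}\label{eq:update}
e_i(T\cup\{j\})=e_i(T)\wedge D_{ij}.
\end{equation}
The next lemma is the only preparation we need.

\begin{lemma}\label{lem:supports}
A set $T\subseteq J$ is the support of a feasible point of~\eqref{eq:problem} if and only if $T\neq\emptyset$ and $E(T)\le\epsilon$. In that case, $\bar\bx|_T$ is such a point.\hfill$\diamond$
\end{lemma}
\begin{proof}
For $T\ne\emptyset$ we have $\bb-\bA\boxplus\bar\bx|_T=\be(T)\ge\bzero$, so $\bar\bx|_T$ is feasible when $E(T)\le\epsilon$. Conversely, let $\bx$ be feasible with support $T$. Its error is finite, so $T\neq\emptyset$. Lateness gives $x_j\le b_i-A_{ij}$ for all $i,j$, so $\bx\le\bar\bx|_T$. Hence $\be(T)\le\bb-\bA\boxplus\bx$ and $E(T)\le\epsilon$.
\end{proof}

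\section{Sparsest Exact Solution}\label{sec:exact}
Let $I_j=\{i\in I:D_{ij}=0\}$ be the set of rows that attain the minimum defining $\bar x_j$. Call $T\subseteq J$ a \emph{cover} if $\bigcup_{j\in T}I_j=I$. Setting $\epsilon=0$ in Lemma~\ref{lem:supports} gives Theorem~1 of \citet{TM19}.

\begin{theorem}\label{thm:exact}
i) The supports of the solutions of $\bA\boxplus\bx=\bb$ are exactly the covers. If $T$ is a minimum cover, then $\bar\bx|_T$ is a sparsest solution.

\noindent ii) Every minimum set cover problem arises in this way. For rational data, deciding whether there is a solution with at most a given number of finite components is NP-complete.\hfill$\diamond$
\end{theorem}

\section{Approximate Solution and Averaging Approach}\label{sec:approx}
We now analyze Algorithm~\ref{alg}, the greedy algorithm of \citet{TM19}, first for finite matrices and then in general. Ties may be broken arbitrarily. We denote the optimal value of~\eqref{eq:problem} by $s$. Since $|T_k|=k$, the suboptimality ratio is $k/s$.

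\begin{algorithm}[ht]
\caption{Greedy algorithm for problem~\eqref{eq:problem}, when $E(J)\le\epsilon$}\label{alg}
\begin{algorithmic}[1]
\State $T_0\gets\emptyset$, $k\gets0$
\While{$E(T_k)>\epsilon$}
\State choose $j\in J\setminus T_k$ minimizing $E(T_k\cup\{j\})$
\State $T_{k+1}\gets T_k\cup\{j\}$, $k\gets k+1$
\EndWhile
\State \Return $\bar\bx|_{T_k}$
\end{algorithmic}
\end{algorithm}

\subsection{Finite Element Case}
\begin{theorem}\label{thm:finite}
Let $\bA\in\R^{m\times n}$ and $E(J)\le\epsilon<E(\emptyset)$, and put $\Delta=\bigvee_{i,j}D_{ij}$. Then Algorithm~\ref{alg} returns a feasible point of~\eqref{eq:problem} with support $T_k$, and
\begin{equation}\label{eq:finite}
\frac ks\le\frac1s+\log\left(\frac{m\Delta-\epsilon}{E(T_{k-1})-\epsilon}\right).
\end{equation}
\end{theorem}
\begin{proof}
Since $E(J)\le\epsilon<E(\emptyset)$, the algorithm stops with $1\le k\le n$. By Lemma~\ref{lem:supports}, its output is feasible, and an optimal support $S$ satisfies $|S|=s\ge1$ and $E(S)\le\epsilon$.

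Fix $0\le t<k$ and a row $i$. By~\eqref{eq:update}, the $s$ numbers $e_i(T_t\cup\{j\})$, $j\in S$, are all at most $e_i(T_t)$, and the smallest is at most $e_i(S)$. Summing over $j$ and $i$ gives the second inequality in
\begin{equation}\label{eq:key}
s\,E(T_{t+1})\le\sum_{j\in S}E(T_t\cup\{j\})\le(s-1)E(T_t)+E(S).
\end{equation}
The first is the greedy rule; for $j\in T_t$, use $E(T_{t+1})\le E(T_t)$. Thus the excess error $g_t=E(T_t)-\epsilon$ satisfies
\begin{equation}\label{eq:decay}
g_{t+1}\le(1-1/s)\,g_t.
\end{equation}
Since $1-1/s\le\exp(-1/s)$ and $g_0\le m\Delta-\epsilon$, we get $0<g_{k-1}\le(m\Delta-\epsilon)\exp(-(k-1)/s)$. Taking logarithms gives~\eqref{eq:finite}.
\end{proof}

As $s\ge1$ and $\epsilon\ge0$, this implies Theorem~4 of \citet{TM19}, whose bound is recalled in Appendix~A.

\begin{remark}[$\ell_p$ errors]
Before summing, the proofs of Lemma~\ref{lem:supports} and Theorem~\ref{thm:finite} only compare nonnegative errors within a row, and such comparisons survive taking $p$-th powers. For $1\le p<\infty$ and the constraint $\|\bb-\bA\boxplus\bx\|_p^p\le\epsilon$, they therefore give~\eqref{eq:finite} with $\sum_ie_i(T)^p$ in place of $E(T)$ and $\Delta^p$ in place of $\Delta$. This implies Proposition~3 of \citet{TTM20}.
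\end{remark}

\subsection{Infinite Element Case}
Fix $M>\epsilon$, and let $\hat\bA$ be obtained from $\bA$ by replacing each element $A_{ij}=-\infty$ with $b_i-\bar x_j-M$. After normalization, this just replaces $+\infty$ with $M$. The next result implies Theorem~5 of \citet{TM19}.

\begin{theorem}\label{thm:infinite}
Let $\bA\in\Rmax^{m\times n}$, $E(J)\le\epsilon<E(\emptyset)$ and $M>\epsilon$, and put $\hat\Delta=\bigvee_{i,j}(b_i-\hat A_{ij}-\bar x_j)$. On input $(\hat\bA,\bb)$, Algorithm~\ref{alg} returns a feasible point of the original problem~\eqref{eq:problem} with support $T_k$, and
\begin{equation}\label{eq:infinite}
\frac ks\le\frac1s+\log\left(\frac{m\hat\Delta-\epsilon}{(E(T_{k-1})\wedge M)-\epsilon}\right).
\end{equation}
\end{theorem}
\begin{proof}
The matrix with elements $\hat D_{ij}=b_i-\hat A_{ij}-\bar x_j$ is $\bD$ with each $+\infty$ replaced by $M$. Its columns still have minimum $0$. Hence $(\hat\bA,\bb)$ has principal solution $\bar\bx$ and normalized matrix $\hat\bD$; let $\hat E$ be its error function. The inequalities $D_{ij}\wedge M\le\hat D_{ij}\le D_{ij}$ pass to minima and maxima over $j$. Summing over $i$, and using $(\sum_ia_i)\wedge M\le\sum_i(a_i\wedge M)$ for $a_i\in[0,+\infty]$, we get
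\[
E(T)\wedge M\le\hat E(T)\le E(T)\qquad\text{for all }T\subseteq J.
\]
As $M>\epsilon$, we have $\hat E(T)\le\epsilon$ if and only if $E(T)\le\epsilon$. So Theorem~\ref{thm:finite} applies to $(\hat\bA,\bb)$, and by Lemma~\ref{lem:supports} the optimal value is unchanged and the output is feasible for $(\bA,\bb)$. Finally, $\hat E(T_{k-1})\ge E(T_{k-1})\wedge M>\epsilon$, so~\eqref{eq:finite} gives~\eqref{eq:infinite}.
\end{proof}

This completes the proof of the greedy bound. It made no use of supermodularity \citep[Theorem~3]{TM19}, but that property can also be read off from~\eqref{eq:update}.

\begin{corollary}\label{cor:super}
For finite $\bA$, the function $E$ is decreasing and supermodular. That is, the gain $E(T)-E(T\cup\{j\})$ is nonnegative and does not increase when $T$ is enlarged.\hfill$\diamond$
\end{corollary}

\section{Application to the Sparse Recovery Problem}\label{sec:recovery}
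Suppose that we observe $\bb=\bA\boxplus\bz$ and wish to reconstruct $\bz\in\Rmax^n$. The following is Theorem~6 of \citet{TM19}, with its conditions rearranged.

\begin{theorem}\label{thm:recovery}
Let $\bA$ and $\bb=\bA\boxplus\bz$ satisfy Assumption~\ref{ass}, and put $Z=\supp(\bz)$. Suppose that each $j\in Z$ has a row $i=i(j)$ such that:
\begin{enumerate}[a)]
\item $A_{il}+z_l<A_{ij}+z_j$ for every $l\in Z\setminus\{j\}$;
\item for every $l\in J\setminus Z$, some row $h$ satisfies $A_{il}-b_i<A_{hl}-b_h$.
\end{enumerate}
Then $\bz$ is the unique sparsest solution of $\bA\boxplus\bx=\bb$.\hfill$\diamond$
\end{theorem}

Informally, only column $j$ can produce the observation in row $i(j)$. Condition a) excludes the other columns of the support, and condition b) excludes those outside it.

\section{Greedy Algorithm Performance}\label{sec:performance}
We check that nothing is lost by using~\eqref{eq:decay}. Treating the last $s$ steps separately gives a bound that can hold with equality. The same device gives the folklore ratio $1+\log(m/s)$ for set cover; see \citet[Section~3]{You25}.

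\begin{corollary}\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:finite}, with $g_t=E(T_t)-\epsilon$ and $0^0=1$,
\begin{equation}\label{eq:sharp}
s\,g_{k-1}\le(1-1/s)^{k-s}g_0.
\end{equation}
In particular, $k/s\le1+\log\big(g_0/(s\,g_{k-1})\big)$.\hfill$\diamond$
\end{corollary}

The next example attains~\eqref{eq:sharp} for all $k\ge s\ge2$. It follows the pattern of the classical worst cases for greedy covering and location \citep{Joh74,CFN77}.

\begin{example}[Sharpness]
Fix integers $s\ge2$ and $r\ge0$, and let $q=1-1/s$. Set $w_u=q^u$ for $0\le u<r$ and $w_r=sq^r$, so that $\sum_{u=t}^rw_u=sq^t$. The rows are the pairs $(p,u)$ with $1\le p\le s$ and $0\le u\le r$, and row $(p,u)$ has weight $w_u$. Column $P_p$, for $1\le p\le s$, covers the rows $(p,\cdot)$. Column $L_u$, for $0\le u<r$, covers the rows $(\cdot,u)$. An element of $\bA$ is $0$ if its column covers its row, and minus the weight of the row otherwise. Take $\bb=\bzero$ and $\epsilon=0$.

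Then $\bD=-\bA$, and $E(T)$ is the total weight of the uncovered rows. The columns $P_p$ cover everything, and row $(p,r)$ requires $P_p$, so the optimal value is $s$. After $L_0,\dots,L_{t-1}$ have been chosen, each $P_p$ gains $sq^t$ and each remaining $L_u$ gains $sq^u$. Thus $L_t$ is a valid greedy choice for $t<r$. The algorithm may therefore take all the $L_u$ and then all the $P_p$. In this run, \eqref{eq:decay} is an equality for $t<r$. Also $k=r+s$, $g_0=s^2$ and $g_{k-1}=sq^r$, so~\eqref{eq:sharp} is an equality.\hfill$\diamond$
\end{example}

For fixed $s$, the ratio $1+r/s$ in this example grows linearly with $m=s(r+1)$. Hence no bound of order $\log m$ that is independent of the matrix elements holds for Algorithm~\ref{alg}.

\section{Conclusion}\label{sec:conclusion}
The greedy bound for sparse max-plus approximation rests on two facts: lateness forces $\bx\le\bar\bx$, and the error in each row is determined by a single column. Together they give geometric decay of the excess error, at a rate that cannot be improved. Supermodularity, truncation and the general theory of submodular covering are not needed. Lateness enters only through Lemma~\ref{lem:supports}, so that lemma is the step an extension beyond this constraint would have to replace.

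\section*{Appendix A: Previous Results}
For comparison only, we recall the bounds in Theorems~4 and~5 of \citet{TM19}. Under the hypotheses of Theorems~\ref{thm:finite} and~\ref{thm:infinite}, respectively, they read
\[
\frac ks\le1+\log\left(\frac{m\Delta}{E(T_{k-1})-\epsilon}\right),\qquad
\frac ks\le1+\log\left(\frac{m\hat\Delta}{(E(T_{k-1})\wedge M)-\epsilon}\right).
\]

We use one external result, and only in Theorem~\ref{thm:exact}~ii).

\begin{theorem}[\citealp{Kar72}]\label{thm:karp}
Given nonempty sets $S_1,\dots,S_n$ with union $I$ and an integer $c$, it is NP-complete to decide whether at most $c$ of them have union $I$.\hfill$\diamond$
\end{theorem}

\section*{Appendix B: Proofs}
\subsection*{Proof of Theorem~\ref{thm:exact}}
A set $T$ is a cover exactly when $T\neq\emptyset$ and $E(T)=0$. So i) is Lemma~\ref{lem:supports} with $\epsilon=0$.

For ii), we use the incidence construction of \citet{But03} and \citet{TM19}. Given nonempty sets $S_j$ with union $I$, take $\bb=\bzero$, and put $A_{ij}=0$ for $i\in S_j$ and $A_{ij}=-1$ otherwise. Then $\bar\bx=\bzero$ and $I_j=S_j$. Both this construction and the computation of the sets $I_j$ take polynomial time, so Theorem~\ref{thm:karp} gives NP-completeness.\qed

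\subsection*{Proof of Corollary~\ref{cor:super}}
We use the standard gain formula for $k$-median costs; see \citet[Appendix~B]{HT16}. By~\eqref{eq:update},
\[
E(T)-E(T\cup\{j\})=\sum_{i\in I}\big((e_i(T)-D_{ij})\vee0\big).
\]
Each term is nonnegative and, again by~\eqref{eq:update}, does not increase when $T$ is enlarged.\qed

\subsection*{Proof of Theorem~\ref{thm:recovery}}
Let $\bx$ be any solution. For each $j\in Z$, condition a) gives $b_{i(j)}=A_{i(j)j}+z_j$, and hence $x_j\le z_j$.

Now fix $j\in Z$ and $i=i(j)$. For $l\in Z\setminus\{j\}$, condition a) gives $A_{il}+x_l\le A_{il}+z_l<b_i$. For $l\notin Z$ with $x_l$ finite, condition b) gives $A_{il}+x_l-b_i<A_{hl}+x_l-b_h\le0$. So only column $j$ can attain $b_i$, which forces $x_j=z_j$. Every solution therefore agrees with $\bz$ on $Z$, and any solution other than $\bz$ has a strictly larger support.\qed

\subsection*{Proof of Corollary~\ref{cor:sharp}}
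The output is feasible, so $k\ge s$. By Corollary~\ref{cor:super} and the greedy rule, the gains $g_{t-1}-g_t$ do not increase with $t$. The last gain is at least $g_{k-1}$, because $g_k\le0$. Hence
\[
g_{k-s}=g_{k-1}+\sum_{t=k-s+1}^{k-1}(g_{t-1}-g_t)\ge s\,g_{k-1}.
\]
Applying~\eqref{eq:decay} to the first $k-s$ steps gives~\eqref{eq:sharp}. The logarithmic form follows from $1-1/s\le\exp(-1/s)$.\qed

\end{document}
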